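# Regenerator location problem: A polynomial-size relaxation for all facets with bounded right-hand side

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the polytope of the regenerator location problem (RLP), which is the connected dominating set polytope of a bi-connected graph on $n$ nodes. Li and Aneja (2017) characterized its facets with right-hand side one and examined a lifted family with right-hand side two. For every fixed $r$, we construct a linear relaxation with an extended formulation of size $n^{O(r)}$ that implies all valid inequalities with nonnegative integer coefficients and right-hand side at most $r$. Any such inequality with positive right-hand side defines a facet of the polytope exactly when it defines a facet of the relaxation for $r+1$. The best earlier size bound that we know of is $n^{O(r\log n)}$. We prove that, for large $r$, size $n^{\Omega(r)}$ is necessary in the worst case, even for facets obtained by lifting a single variable. We also correct the published facet condition for single-variable lifting and, for claw-free graphs, list all facets obtained by lifting a disconnecting-set inequality.

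*Keywords:* Regenerator placement; Connected dominating set; Integer programming; Facets; Extended formulations

## 1. Introduction

A signal in an optical network has a limited reach, and a longer connection must pass through nodes equipped with regenerators. The regenerator location problem (RLP) asks for the fewest such nodes that allow every pair of nodes to communicate (Chen, Ljubić, & Raghavan, 2010). It is equivalent to the minimum connected dominating set problem and to the maximum leaf spanning tree problem. Its natural integer program has one variable for each node and one covering constraint for each disconnecting set of nodes (DSN).

Fujie (2004) determined which DSN constraints define facets of the convex hull $\mathcal P$ of feasible solutions. Li and Aneja (2017, Theorem 2) gave an equivalent condition in terms of cut-vertices. Together with minimum cut separation, their theorem settles right-hand side one: these facets can be recognized efficiently, and a tractable relaxation satisfies all of them. They also derived lifted inequalities with larger right-hand sides. Their algorithm generates these only from violated DSN constraints, so it does not enforce the whole lifted family. Buchanan, Sung, Butenko, and Pasiliao (2015) introduced robust vertex-cut inequalities, which give exponentially many further facets.

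For general set covering, Balas and Ng (1989) characterized the facets with coefficients in $\{0,1,2\}$. Bienstock and Zuckerberg (2004) introduced the *pitch* of an inequality, which for nonnegative integer data is at most its right-hand side. They built relaxations that satisfy all valid inequalities of bounded pitch, and Bienstock and Zuckerberg (2018) and Mastrolilli (2020) gave simpler constructions. The sizes are polynomial in the number of covering constraints, which for the RLP can be exponential.

The closest result to ours is due to Fiorini, Huynh, and Weltge (2021). From a monotone Boolean formula of size $s$ for the feasible sets, they obtain a relaxation of size $2ns^r$ that satisfies all valid inequalities of pitch at most $r$. With the standard formulas for connectivity, this gives size $n^{O(r\log n)}$ for the RLP. Better formulas cannot make this bound polynomial. On a subdivided complete graph with the original nodes equipped, feasibility is graph connectivity, which has no monotone formulas of polynomial size (see Goldmann & Håstad, 1998).

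In this paper, we extend the results for right-hand side one to every fixed right-hand side. Our contributions are the following.

1. We construct a relaxation $\mathcal R_r$ of size $n^{O(r)}$ that satisfies every valid inequality of pitch at most $r$. The faces that such an inequality defines in $\mathcal P$ and in $\mathcal R_{r+1}$ have the same affine hull. This is our main result (Theorem 1). It holds for a class of undirected connection problems that also contains node-weighted Steiner forests.
2. We give the exact facet condition for a DSN inequality lifted in one variable (Theorem 2). The condition in Theorem 3 of Li and Aneja (2017) turns out not to be sufficient.
3. For claw-free graphs, we list all facets obtained by lifting a DSN inequality in any number of variables (Theorem 3).
4. We show that the exponent in Theorem 1 is optimal up to a constant factor, even if only the facets of Theorem 2 are required (Theorem 4).

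Like the constructions of Bienstock and Zuckerberg (2018) and Fiorini et al. (2021), ours alternates intersections with convex hulls of unions. The new ingredient is the object on which it branches. We branch on a small forest that records a few nodes of a solution and how they are joined, and we represent the joining paths by flows. A potential function shows that $2r-1$ rounds suffice, however long these paths are.

Section 2 gives the formulation, and Section 3 proves the main result. Section 4 treats lifting and Section 5 treats separation. Section 6 proves the lower bound, and Section 7 concludes.

## 2. Formulation of the RLP

Let $M=(V,E)$ be the reachability graph, in which two nodes are adjacent if they can communicate without regeneration, and let $n=|V|$. As in Li and Aneja (2017), in every RLP instance we assume that $M$ is bi-connected and not complete. We write $N(v)$ for the set of neighbors of $v$, $\chi^S$ for the incidence vector of $S$, and $x(S)$ for $\sum_{i\in S}x_i$.

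A set $S\subseteq V$ is *feasible* if every two nonadjacent nodes are joined by a path whose interior lies in $S$. Equivalently, $S$ is a connected dominating set. A set $D$ is a DSN if $M-D$ is disconnected. The feasible sets correspond to the binary solutions of

$$x(D)\ge 1\qquad\text{for every minimal DSN } D \tag{1}$$

(Li & Aneja, 2017, Lemma 1). Their convex hull $\mathcal P$ is full-dimensional. Every facet-defining inequality (FDI) other than the trivial bounds $0\le x_i\le 1$ is a *covering inequality*, that is, it has the form $a^Tx\ge b$ with $a\ge0$ and $b>0$.

**Definition 1.** A covering inequality with support $W=\{i:a_i>0\}$ has *pitch at most $r$* if $a(A)\ge b$ for every $A\subseteq W$ with $|A|=r$.

This includes every covering inequality with integer coefficients and $b\le r$. We prove the main result in the following setting.

**Definition 2.** A *connection system* consists of a connected undirected graph $M=(V,E)$ on $n\ge2$ nodes and $m\ge1$ nonempty sets $\Gamma\subseteq V\times V$, called *requirements*. A set $S$ satisfies $\Gamma$ if, for some $(u,v)\in\Gamma$, one component of the induced subgraph $M[S]$ contains both $u$ and $v$. It is feasible if it satisfies all requirements.

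We again write $\mathcal P$ for the convex hull of the feasible sets. Supersets of feasible sets are feasible.

The RLP is the system with one requirement $N(s)\times N(t)$ for each nonadjacent pair $s,t$, so that $m<n^2$. Requirements with a single pair give node-weighted Steiner forests. Requirements made of pairs $(v,v)$ give set covering.

## 3. Polyhedral structure

### 3.1. Faces of covering inequalities

Consider a valid covering inequality $a^Tx\ge b$ with support $W$. Call a feasible set $S$ *tight* if $a(S)=b$. Let $\rho$ be the rank of the vectors $\chi^{S\cap W}$ over all tight $S$. Let $C$ be the set of nodes outside $W$ that belong to every tight set. The next lemma is a dimension-counting form of a standard criterion; compare Theorem 1 in Li and Aneja (2017), which is due to Agarwal and Aneja (2012).

**Lemma 1.** *Suppose that the face $F=\{x\in\mathcal P:a^Tx=b\}$ is nonempty. Its affine hull is defined by equations supported on $W$ together with $x_j=1$ for $j\in C$. Moreover,*

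$$\dim F=n-1-(|W|-\rho)-|C|.$$

**Proof.** If $j\notin W\cup C$, some tight set $S$ omits $j$, and $S\cup\{j\}$ is also tight. Thus coordinate $j$ is free in the affine hull. The coordinates in $C$ equal one. The projection of $F$ onto $W$ lies in a hyperplane that misses the origin, so it has dimension $\rho-1$. □

Consider inequality (1) for the RLP. By minimality, each node of $D$ has a neighbor in every component of $M-D$. Hence, for each $i\in D$, the node set of $M_i=M-(D\setminus\{i\})$ is tight, and $\rho=|D|$. For $j\notin D$, the node set of $M_i-j$ is dominating, so it is feasible exactly when $M_i-j$ is connected. Thus $C$ is the set of common cut-vertices of the graphs $M_i$, which is the set $C$ of Li and Aneja (2017).

We will also need the following observation:

$$\text{every } j\in C \text{ is a cut-vertex of its component } K \text{ of } M-D. \tag{2}$$

Indeed, if $K-j$ is empty, every $M_i-j$ is connected. If $K-j$ is nonempty and connected, it has a neighbor $i\in D$ by bi-connectivity, and $M_i-j$ is connected.

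### 3.2. The skeleton relaxation

Fix a connection system. A *skeleton* $\sigma$ is a forest on a node set $Z(\sigma)\subseteq V$. Its edges, called *links*, need not be edges of $M$. A *route* of a link $e$ is a path in $M$ between the ends of $e$. Let $\Pi_e$ be the convex hull of the incidence vectors of the interiors of these routes, and define

$$L(\sigma)=\Big\{x\in[0,1]^V:\ x\ge\chi^{Z(\sigma)}+\sum_{e\text{ link of }\sigma}y^e\ \text{ for some } y^e\in\Pi_e\Big\}.$$

A *move* inserts a node $z\notin Z(\sigma)$ in one of two ways:

- it adds $z$, either isolated or linked to one node of $\sigma$; or
- it subdivides one link by $z$.

A *$\Gamma$-extension* of $\sigma$ is a skeleton obtained from $\sigma$ by at most four moves in which, for some $(u,v)\in\Gamma$, one tree contains both $u$ and $v$. Let $\mathrm{Ext}(\sigma,\Gamma)$ be the set of these skeletons. Put $R_0(\sigma)=L(\sigma)$ and, for $t\ge1$,

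$$R_t(\sigma)=L(\sigma)\cap\bigcap_{\Gamma}\operatorname{conv}\bigcup_{\sigma'\in\mathrm{Ext}(\sigma,\Gamma)}R_{t-1}(\sigma'). \tag{3}$$

Some of these sets may be empty. Starting from the empty skeleton, we define

$$\mathcal R_r=R_{2r-1}(\emptyset).$$

**Lemma 2.** *$\mathcal P\subseteq\mathcal R_r$.*

**Proof.** Let $S$ be feasible, and let the forest $\Theta$ consist of a spanning tree of each component of $M[S]$. Say that $\sigma$ *fits* if the following hold:

- $Z(\sigma)\subseteq S$;
- two nodes of $Z(\sigma)$ lie in the same tree of $\sigma$ exactly when they lie in the same tree of $\Theta$;
- the paths of $\Theta$ joining the ends of the links have interiors that are disjoint from each other and from $Z(\sigma)$.

If $\sigma$ fits, then $\chi^S\in L(\sigma)$.

Any $u\in S\setminus Z(\sigma)$ can be inserted into a fitting skeleton by at most two moves so that the result fits. If the tree of $\Theta$ containing $u$ misses $Z(\sigma)$, add $u$ as an isolated node. Otherwise, the skeleton nodes and link paths in that tree form a subtree. Let $z$ be the node of this subtree nearest to $u$ in $\Theta$. If $z\notin Z(\sigma)$, subdivide by $z$ the unique link whose path contains it. Then, if $u\ne z$, add $u$ with a link to $z$. The path from $z$ to $u$ meets the subtree only at $z$, so the result fits.

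Given $\Gamma$, choose $(u,v)\in\Gamma$ within one component of $M[S]$, and insert whichever of $u$ and $v$ are missing. This gives a fitting $\Gamma$-extension. By induction on $t$, we have $\chi^S\in R_t(\sigma)$ for every fitting $\sigma$. The empty skeleton fits. □

**Lemma 3.** *$\mathcal R_r$ is the projection of an explicit linear system with coefficients $0,\pm1$ and*

$$O\Big((r|E|+mn)\,\big(m(16rn)^4\big)^{2r-1}\Big)$$

*variables and constraints.*

**Proof.** We apply the disjunctive formulation of Balas (1998) to (3). A *history* is a sequence $h=(\Gamma_1,\sigma_1,\dots,\Gamma_t,\sigma_t)$ with $0\le t\le 2r-1$, where $\sigma_0=\emptyset$ and $\sigma_i\in\mathrm{Ext}(\sigma_{i-1},\Gamma_i)$.

For each history, introduce $\lambda_h\ge0$ and $x^h\in\mathbb R^V$. For each link $e$ of $\sigma_t$, introduce a nonnegative flow of value $\lambda_h$ between the ends of $e$, with every edge of $M$ available in both directions. Let $y^{h,e}_w$ be the flow entering $w$ if $w$ is not an end of $e$, and zero otherwise. Impose

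$$\lambda_h\chi^{Z(\sigma_t)}+\sum_e y^{h,e}\le x^h\le\lambda_h\mathbf 1.$$

If $t<2r-1$, also impose, for every $\Gamma$,

$$(\lambda_h,x^h)=\sum_{\sigma'\in\mathrm{Ext}(\sigma_t,\Gamma)}\big(\lambda_{(h,\Gamma,\sigma')},\,x^{(h,\Gamma,\sigma')}\big).$$

A flow decomposes into paths and cycles, and cycles only increase $y^{h,e}$. Downward induction on $t$ therefore shows that the constraints of $h$ and its continuations can be satisfied exactly when either $(\lambda_h,x^h)=0$, or $\lambda_h>0$ and $x^h/\lambda_h\in R_{2r-1-t}(\sigma_t)$. Setting $(\lambda_h,x^h)=(1,x)$ for the empty history gives $\mathcal R_r$.

Every skeleton that occurs has at most $8r-4$ nodes, so it admits fewer than $16rn$ moves. Hence $|\mathrm{Ext}(\sigma,\Gamma)|\le(16rn)^4$, and there are at most $2(m(16rn)^4)^{2r-1}$ histories. Each contributes $O(r|E|+mn)$ variables and constraints. □

### 3.3. Inequalities of bounded pitch

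Fix $W\subseteq V$. A link is *blocked* if each of its routes has an interior node in $W$, and *open* otherwise. Let $\beta(\sigma)$ be the number of blocked links, and define the potential

$$\varphi(\sigma)=2\,|Z(\sigma)\cap W|+\beta(\sigma).$$

A set $K$ with $V\setminus W\subseteq K\subseteq V$ *carries* $\sigma$ if the node set of each tree of $\sigma$ lies within one component of $M[K]$.

**Lemma 4.** *No move decreases $\varphi$. If a move leaves $\varphi$ unchanged, every set that carries the old skeleton also carries the new one.*

**Proof.** Let $z$ be the inserted node. If $z\in W$, the first term of $\varphi$ rises by two and at most one link disappears. Hence $\varphi$ increases.

Now let $z\notin W$, so that $z$ belongs to every carrying set $K$. If $z$ is added as an isolated node, both claims are immediate. If it is added with a blocked link, $\varphi$ increases. If it is added with an open link, $\varphi$ is unchanged, and $z$ is joined in $M[K]$ to the other end of that link.

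Finally, suppose that $z$ subdivides the link $uv$. If both $uz$ and $zv$ are open, their routes combine into a walk from $u$ to $v$ with no interior node in $W$, so $uv$ was open. Thus $\varphi$ does not decrease. If both new links are blocked, $\varphi$ increases. Otherwise one of them is open, and $z$ lies in the component of $M[K]$ that contains $u$ and $v$. □

We can now prove the main result.

**Theorem 1.** *Consider a connection system and an integer $1\le r\le n$. The relaxation $\mathcal R_r\supseteq\mathcal P$ has an explicit extended formulation of size $(mn)^{O(r)}$, which is $n^{O(r)}$ for the RLP. Let $a^Tx\ge b$ be a covering inequality of pitch at most $r$, with support $W$.*

*(a) It is valid for $\mathcal P$ if and only if it is valid for $\mathcal R_r$.*

*(b) If it is valid, the faces that it defines in $\mathcal P$ and in $\mathcal R_{r+1}$ have the same affine hull.*

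*(c) If it is valid and $\mathcal P$ is full-dimensional, the following are equivalent: it is an FDI of $\mathcal P$; it is an FDI of $\mathcal R_{r+1}$; $\rho=|W|$ and $C=\emptyset$.*

**Proof.** Lemmas 2 and 3 give the inclusion, the size bound and the "if" part of (a). For the "only if" part, assume validity for $\mathcal P$. We prove by induction on $t$ that

$$\varphi(\sigma)+t\ge 2r-1\quad\Longrightarrow\quad a^Tx\ge b\ \text{ on } R_t(\sigma). \tag{4}$$

Part (a) is the case $\sigma=\emptyset$, $t=2r-1$.

Let $t=0$. Then $\varphi(\sigma)\ge 2r-1$ gives $|Z(\sigma)\cap W|+\beta(\sigma)\ge r$. Every blocked link has $y^e(W)\ge1$, so $x(W)\ge r$ on $L(\sigma)$. If $|W|<r$, then $L(\sigma)$ is empty. Otherwise, since $0\le x\le\mathbf 1$, the value $a^Tx$ is at least the sum of the $r$ smallest positive coefficients. This sum is at least $b$.

Let $t\ge1$. For each link, choose a route whose interior has minimum $a$-weight. Let $U$ be the union of these interiors and $Z(\sigma)$. Every $x\in L(\sigma)$ satisfies $a^Tx\ge a(U)$, so we are done if $a(U)\ge b$.

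Otherwise, put $K=U\cup(V\setminus W)$. As $a(K)=a(U)<b$, the set $K$ is infeasible and fails some requirement $\Gamma$. The set $K$ carries $\sigma$. It carries no $\Gamma$-extension of $\sigma$, because it would then satisfy $\Gamma$. By Lemma 4, every $\sigma'\in\mathrm{Ext}(\sigma,\Gamma)$ therefore has $\varphi(\sigma')\ge\varphi(\sigma)+1$. By induction, the inequality holds on each $R_{t-1}(\sigma')$, and by (3) it holds on $R_t(\sigma)$. This proves (4).

For (b), note that the inequality also has pitch at most $r+1$, so it is valid for $\mathcal R_{r+1}$. Let $F\subseteq F'$ be its faces in $\mathcal P$ and $\mathcal R_{r+1}$. Any $r+1$ nodes of $W$ have weight strictly greater than $b$.

Let $c^Tx=c_0$ be an equation supported on $W$ that holds on $F$. For small $\varepsilon>0$, both inequalities

$$(a\pm\varepsilon c)^Tx\ge b\pm\varepsilon c_0$$

are valid for $\mathcal P$ and are covering inequalities of pitch at most $r+1$. By (a) they hold on $\mathcal R_{r+1}$, so $c^Tx=c_0$ on $F'$. If $F$ is empty, taking $c=0$ and $c_0=1$ shows that $F'$ is empty.

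Similarly, for $j\in C$ and small $\varepsilon>0$, the inequality $a^Tx+\varepsilon x_j\ge b+\varepsilon$ is valid and has pitch at most $r+1$. Hence $x_j=1$ on $F'$. By Lemma 1, $F'$ lies in the affine hull of $F$, which proves (b). Part (c) follows from (b) and Lemma 1. □

For inequality (1), the last condition in (c) reads $C=\emptyset$, which is Theorem 2 of Li and Aneja (2017). The relaxation $\mathcal R_2$ satisfies their lifted inequalities $x(D)+x_j\ge2$ for all $D$ and all $j\in C$ at once. It also satisfies every facet of the Balas–Ng type. The relaxation $\mathcal R_r$ satisfies the inequalities of their Lemmas 6 and 7, and the robust vertex-cut inequalities for $\mathcal P$, whenever the right-hand side is at most $r$.

## 4. Lifting non-facet-defining inequalities

We return to the RLP. Fix a minimal DSN $D$, and let $F_D$ and $C$ be the face and the node set associated with $x(D)\ge1$. For $T\subseteq V\setminus D$, define

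$$\tau(T)=\min\{|S\cap D|: S\text{ is feasible and } S\cap T=\emptyset\},$$

with $\tau(T)=\infty$ if there is no such $S$. By bi-connectivity, $\tau(\{j\})$ is finite. It is at least two exactly when $j\in C$.

**Theorem 2.** *Let $j\in C$ and $p=\tau(\{j\})$. Then*

$$x(D)+(p-1)x_j\ge p \tag{5}$$

*is valid, and it is an FDI if and only if $\tau(\{j,k\})=p$ for every $k\in C$. Moreover, $x(D)+x_j\ge2$ is an FDI if and only if $\tau(\{j,k\})=2$ for every $k\in C$, including $k=j$.*

**Proof.** Validity follows from (1) if $x_j=1$, and from the definition of $p$ if $x_j=0$.

A tight set either contains $j$ and one node of $D$, or omits $j$ and contains $p$ nodes of $D$. Restricted to $D\cup\{j\}$, the sets of the first kind span the hyperplane $x(D)=x_j$. A set of the second kind exists and lies outside that hyperplane. Hence the rank is $|D|+1$.

A node $k\notin D\cup\{j\}$ is omitted by a set of the first kind exactly when $k\notin C$. It is omitted by a set of the second kind exactly when $\tau(\{j,k\})=p$. Lemma 1 now gives the first claim, and also the second when $p=2$. If $p>2$, then $x(D)+x_j\ge2$ is the sum of (5) and $(p-2)(1-x_j)\ge0$, so it is not an FDI. □

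As an example, take nodes $z,j,d_1,\dots,d_6,u_1,u_2,u_3$. Join $z$ to every $d_i$, and join $u_i$ to $j$, $d_{2i-1}$ and $d_{2i}$. This graph is bi-connected, $D=\{d_1,\dots,d_6\}$ is a minimal DSN, and $C=\{j\}$. The only cut-vertex of $M-j$ is $z$, so the conditions in Theorem 3 of Li and Aneja (2017) hold. However, $\tau(\{j\})=3$. Thus $x(D)+x_j\ge2$ is not an FDI, and the facet is $x(D)+2x_j\ge3$.

We next lift any number of variables, with no bound on the right-hand side, when $M$ has no induced $K_{1,3}$. A *block* is the node set of a maximal connected subgraph that has no cut-vertex of its own.

**Theorem 3.** *Suppose that $M$ is claw-free. Then $C$ is the set of cut-vertices of the components of $M-D$. The nontrivial facets of $\mathcal P$ containing $F_D$ are exactly those defined by*

$$x(D)+x(J)\ge 1+|J|, \tag{6}$$

*where $J$ is maximal among the subsets of $C$ that contain no block of $M-D$.*

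**Proof.** Adding a node to an induced subgraph of a claw-free graph reduces the number of components by at most one. If $S$ is feasible, then $S\cup(V\setminus W)$ induces a connected graph. Consequently,

$$x(W)\ge q-1\ \text{ is valid whenever } M-W \text{ has at least } q \text{ components}. \tag{7}$$

Each node of $D$ has a neighbor in every component of $M-D$, so there are exactly two components. If $j$ is a cut-vertex of one of them, (7) gives $x(D)+x_j\ge2$, and hence $j\in C$. Together with (2), this identifies $C$.

By claw-freeness, each $j\in C$ lies in exactly two blocks. The blocks are therefore the vertices of a forest $\mathcal B$ with two trees and edge set $C$. Deleting an edge set $J$ leaves $|J|+2$ trees. If $J$ contains no block, the blocks of each such tree contain a node outside $J$. These nodes lie in different components of $M-D-J$ for different trees. So (6) is valid by (7).

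Let $T$ be either a single node of $C$ or a block contained in $C$, and let $K$ be the component of $M-D$ containing it. The graph $K-T$ has two components in the first case and $|T|$ components in the second, and it dominates $T$. Each of these components has only one neighbor in $T$, so by bi-connectivity it has a neighbor in $D$. Choose one such neighbor for each component and add the chosen nodes to $V\setminus(D\cup T)$. The resulting set $S_T$ is feasible, because the other component of $M-D$ is adjacent to all of $D$.

Now consider a nontrivial FDI that is tight on $F_D$. By Lemma 1, it has the form

$$\lambda\,(x(D)-1)\ge\sum_{j\in C}\alpha_j(1-x_j),\qquad \lambda\ge0,\ \alpha\ge0.$$

Since every $V\setminus\{j\}$ is feasible, $\lambda>0$, and we scale to $\lambda=1$. Substituting the sets $S_T$ gives

$$0\le\alpha\le\mathbf 1,\qquad \alpha(B)\le|B|-1\ \text{ for every block } B\subseteq C.$$

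The block constraints are rows of the incidence matrix of the forest $\mathcal B$, so this system is totally unimodular. Hence $\alpha$ is a convex combination of vectors $\chi^J$, where $J$ contains no block. The FDI is then a convex combination of valid inequalities (6), and must equal one of them. Its set $J$ is maximal, since otherwise (6) would be the sum of the inequality for some $J\cup\{k\}$ and $1-x_k\ge0$.

Conversely, let $J$ be maximal. Inequality (6) is tight on $F_D$. The sets $(V\setminus D)\cup\{i\}$ for $i\in D$ and $S_{\{j\}}$ for $j\in J$ are tight. Their restrictions to $D\cup J$ are affinely independent, because only $S_{\{j\}}$ omits $j$. Thus $\rho=|D|+|J|$.

A node outside $D\cup C$ is omitted by a vertex of $F_D$. For $k\in C\setminus J$, maximality gives a block $B$ with $k\in B\subseteq J\cup\{k\}$. The set $S_B$ omits $k$, and its left-hand side in (6) is at most $|B|+|J|-(|B|-1)$, so it is tight. By Lemma 1, (6) is an FDI. □

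## 5. Separation of violated inequalities

Theorem 1 extends the minimum cut routine for (1) as follows.

**Corollary 1.** *Fix $r$. Given an RLP instance and a rational point $\bar x$, one can in polynomial time either certify that $\bar x$ satisfies all valid inequalities of pitch at most $r$, or find an inequality valid for $\mathcal P$ that $\bar x$ violates. One can also decide in polynomial time whether a given rational inequality of pitch at most $r$ is an FDI.*

**Proof.** Solve the system of Lemma 3 with $x=\bar x$. If it is feasible, Theorem 1(a) applies. Otherwise, Farkas' lemma gives an inequality separating $\bar x$ from $\mathcal R_r\supseteq\mathcal P$.

For the second claim, every $A\subseteq W$ with $a(A)\le b$ has at most $r$ nodes. For each such $A$, test the feasibility of $A\cup(V\setminus W)$ and of the sets obtained from it by deleting one node outside $W$. This determines validity, $\rho$ and $C$. □

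The cut returned by Corollary 1 may have a larger right-hand side than the inequalities being enforced. Unless $\mathrm P=\mathrm{NP}$, this cannot be avoided.

**Lemma 5.** *It is NP-hard to decide whether a point satisfying (1) violates a valid inequality with nonnegative integer coefficients and right-hand side two.*

**Proof.** We reduce from exact cover by 3-sets, with each element in at most three sets (Garey & Johnson, 1979). Let the ground set $X$ have $3k$ elements, with $k\ge5$, and let the triples be $T_1,\dots,T_q$, with $q\ge k$.

Form a clique on $X\cup\{p_1,\dots,p_q\}$. For each $i$, add a node with neighborhood $D_i=(X\setminus T_i)\cup\{p_i\}$. A set is feasible exactly when it meets every $D_i$. The point $\bar x$ with all coordinates $2/(4k+1)$ satisfies (1).

For every nonempty index set $I$, the inequality

$$x\Big(\bigcup_{i\in I}D_i\Big)+x\Big(\bigcap_{i\in I}D_i\Big)\ge2$$

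is valid. As in Balas and Ng (1989), these inequalities dominate all those in the statement. Indeed, given a valid $a^Tx\ge2$ with support $W$, take $I=\{i:D_i\subseteq W\}$. This set is nonempty because $V\setminus W$ is infeasible. For $w\in\bigcap_{i\in I}D_i$, the set $(V\setminus W)\cup\{w\}$ is feasible, so $a_w\ge2$.

Thus a violation exists exactly when $g(I)=|\bigcup_{I}D_i|+|\bigcap_{I}D_i|\le4k$ for some $I$. If $|I|\le3$, then $g(I)\ge6k-9>4k$. If $|I|\ge4$, then $g(I)=3k+|I|+u$, where $u\ge\max\{0,3(k-|I|)\}$ is the number of elements left uncovered by the triples in $I$. In that case $g(I)\le4k$ holds exactly when $|I|=k$ and $u=0$. □

Bounded pitch also controls Chvátal–Gomory cuts. Let $Q=\{x\in[0,1]^n:Ax\ge d\}$ with $A,d\ge0$. Bienstock and Zuckerberg (2006, Lemma 2.1) proved that, for all $\ell$ and $\varepsilon>0$, there is an $r$ depending only on $\ell$ and $\varepsilon$ with the following property. For every nonnegative cost vector, the minimum over the $\ell$th Chvátal–Gomory closure of $Q$ is at most $1+\varepsilon$ times the minimum over the points of $Q$ that satisfy all valid inequalities of pitch at most $r$. Theorem 1 therefore gives the next result.

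**Corollary 2.** *Fix $\ell$ and $\varepsilon>0$. For nonnegative node costs, a polynomial-size linear relaxation of the RLP gives a lower bound that is at least $1/(1+\varepsilon)$ times the bound from the $\ell$th Chvátal–Gomory closure of (1) with $0\le x\le\mathbf 1$.*

## 6. A lower bound on the size

The exponent in Theorem 1 must grow linearly with $r$, even for the facets of Theorem 2 alone.

**Theorem 4.** *There is a constant $\kappa>0$ such that, for every sufficiently large $r$, there are RLP instances with arbitrarily large $n$ that have the following property. If a polyhedron contains $\mathcal P$ and satisfies all FDIs of the form (5) with $p\le r$, then each of its extended formulations has at least $n^{\kappa r}$ inequalities.*

We encode a Tseitin parity system in these facets. Göös, Jain, and Watson (2018) used such systems for other extension complexity bounds. Step 3 below uses the functional of Grigoriev (2001) and Schoenebeck (2008), and Step 4 follows the method of Chan, Lee, Raghavendra, and Steurer (2016).

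**Proof.** There is a constant $\eta>0$ such that, for every large even $k$, some cubic graph $H$ on $k$ vertices has $|\delta(U)|\ge\eta|U|$ whenever $|U|\le k/2$ (Bollobás, 1988). Here $\delta(U)$ is the set of edges leaving $U$. Take the largest even $k$ with $2k+1\le r$, and put $g=|E(H)|$ and $d=\lfloor\eta k/5\rfloor$. Fix signs $\varepsilon_v\in\{\pm1\}$, $v\in V(H)$, with product $-1$. We keep $k$ fixed and let an integer $\ell$ grow.

*Step 1: the instance.* A *choice at $v\in V(H)$* assigns an address in $\{0,1\}^\ell$ to each edge at $v$. The choices are the columns of a covering matrix with the following rows.

- Each vertex $v$ has two rows, both covered by all choices at $v$.
- Each edge $e=uv$, with its ends in a fixed order, has a row $(e,i,\theta)$ for $1\le i\le\ell$ and $\theta\in\{0,1\}$. It is covered by the choices at $u$ whose address for $e$ has $i$th bit $\theta$, and by the choices at $v$ whose address for $e$ has $i$th bit $1-\theta$.

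Each choice covers $w=3\ell+2$ rows. A family with one choice at each vertex covers all rows exactly when the two addresses of every edge agree. We add one more column, which covers exactly the edge rows.

In the graph $M$, the columns and a further node $z$ form a clique. Each row $\omega$ has a clique $K_\omega$, consisting of a node $\omega$ and a node $(c,\omega)$ for each column $c$ covering $\omega$. We join $(c,\omega)$ to $c$. A last node $j$ is joined to all nodes of all the cliques $K_\omega$. This graph is bi-connected, and $n\le2^{4\ell}$ for large $\ell$.

*Step 2: the facets.* A *table* $X$ assigns a sign to each pair consisting of an edge of $H$ and an address. A choice at $v$ is *bad* if the product of the three signs it addresses differs from $\varepsilon_v$. All other columns are *good*. Let $D_X$ consist of the good columns and all nodes $(c,\omega)$ with $c$ bad.

The graph $M-D_X$ has two components. One is the clique on $z$ and the bad columns. The other consists of $j$ and the cliques $K_\omega\setminus D_X$. Each node of $D_X$ has neighbors in both, so $D_X$ is a minimal DSN. By (2), its set $C$ is contained in $\{j\}$.

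Say that a good column *serves* the rows it covers, and that a node $(c,\omega)\in D_X$ serves only $\omega$. Then $p=\tau(\{j\})$ is the least number of nodes of $D_X$ that serve all rows. The extra column and one node for each vertex row show that $p\le2k+1$.

If at most $k$ nodes sufficed, the vertex rows would force one good choice at each vertex, and the edge rows would force their addresses to agree. Multiplying the $k$ sign conditions would then give $1=-1$. So $k+1\le p\le r$ and $C=\{j\}$. By Theorem 2, inequality (5) for $D_X$ is an FDI.

For an assignment $y$ of addresses to all edges, let $S_y$ consist of the $k$ corresponding choices $c$ and all their nodes $(c,\omega)$. This set is feasible and omits $j$. Let $X_y\in\{\pm1\}^{E(H)}$ be the vector of signs addressed by $y$. For a sign vector $\xi$, write $\xi^A=\prod_{e\in A}\xi_e$, and define

$$\nu(\xi)=\sum_{v\in V(H)}\frac{1-\varepsilon_v\xi^{\delta(v)}}2,\qquad f=(w-1)\nu-1.$$

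The number of bad choices in $S_y$ is $\nu(X_y)$, so $|S_y\cap D_X|-(k+1)=f(X_y)$.

Consider a polyhedron as in the theorem, with an extended formulation that has $s_0$ inequalities. Its intersection with $\{x_j=0\}$ contains every $\chi^{S_y}$ and satisfies $x(D_X)\ge k+1$ for every $X$. As in Yannakakis (1991), Farkas' lemma gives

$$f(X_y)=\sum_{i=1}^{s}q_i(X)\,\mu_i(y),\qquad q_i,\mu_i\ge0,\quad s\le s_0+1. \tag{8}$$

Suppose, for a contradiction, that $s\le2^{d\ell}$.

*Step 3: a linear functional.* On functions of $\xi$, define a linear functional $\Phi$ by $\Phi(\xi^A)=\prod_{v\in U}\varepsilon_v$ if $A=\delta(U)$ with $|U|<k/2$, and $\Phi(\xi^A)=0$ otherwise. It is well defined because $H$ is connected. We have $\Phi(1)=1$ and $\Phi(\nu)=0$, so $\Phi(f)=-1$.

We claim that $\Phi(h)\ge0$ whenever $h\ge0$ depends only on a set $E'$ of at most $d$ edges. Let $\mathcal U$ consist of the sets $U$ with $|U|<k/2$ and $\delta(U)\subseteq E'$. Each has size at most $d/\eta<k/4$, so $\mathcal U$ is a group under symmetric difference. With expectation over uniform $\xi$,

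$$\Phi(h)=\mathbb E\Big[h(\xi)\sum_{U\in\mathcal U}\xi^{\delta(U)}\prod_{v\in U}\varepsilon_v\Big].$$

For each $\xi$, the inner sum adds up a character of $\mathcal U$, so it equals $0$ or $|\mathcal U|$. This proves the claim.

*Step 4: restriction.* Discard the zero functions $q_i$ in (8), and scale so that $\mathbb E q_i=1$ over uniform tables. Put $\Lambda=kw$ and $\gamma=1/(2^{g+2}\Lambda)$. Since $f\le\Lambda$, we have $\sum_i\mu_i(y)\le\Lambda$ for every $y$.

Call $i$ *heavy* if $\max q_i>s/\gamma$, and *light* otherwise. A heavy index has $\mu_i(y)\le\Lambda\gamma/s$ by (8). So the heavy indices have total weight at most $\Lambda\gamma$.

For a set $A$ of table positions, let $\hat q_i(A)=\mathbb E[q_i(X)X^A]$. For light $i$, greedily choose a maximal sequence $A_1,\dots,A_u$ of sets of size at most $g$ such that $|\hat q_i(A_t)|>\gamma$ and no set is contained in the union of its predecessors. Let $J_i$ be their union. The signs $X^{A_t}$ are independent and uniform. For $G=\gamma\sum_t\operatorname{sign}(\hat q_i(A_t))X^{A_t}$, Jensen's inequality with density $q_i$ gives

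$$e^{u\gamma^2}\le e^{\mathbb E[q_iG]}\le\mathbb E[q_ie^G]\le(s/\gamma)\,e^{u\gamma^2/2}.$$

Hence $|J_i|\le2g\gamma^{-2}\ln(s/\gamma)=O(\ell^3)$. By maximality, $|\hat q_i(A)|\le\gamma$ whenever $|A|\le g$ and $A\not\subseteq J_i$.

Choose $y$ uniformly, and let $Y$ be the set of the $g$ positions it addresses. The probability that $|Y\cap J_i|>d$ is at most $2^g(|J_i|2^{-\ell})^{d+1}$. Summed over at most $2^{d\ell}$ light indices, this tends to zero. For large $\ell$, we can therefore fix $y$ with $|Y\cap J_i|\le d$ for every light $i$.

Identify $Y$ with $E(H)$, and let

$$\bar q_i(\xi)=\mathbb E[q_i\mid X_y=\xi]=\sum_{A\subseteq Y}\hat q_i(A)\,\xi^A.$$

By (8), $f=\sum_i\mu_i(y)\bar q_i$. For light $i$, the terms with $A\subseteq Y\cap J_i$ add up to a conditional expectation of $q_i$, which is a nonnegative function of at most $d$ coordinates. Step 3 gives $\Phi(\bar q_i)\ge-2^g\gamma$. For heavy $i$, we have $\Phi(\bar q_i)\ge-2^g$, because $|\hat q_i(A)|\le1$. Thus

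$$-1=\Phi(f)\ge-2^g\gamma\Lambda-2^g\gamma\Lambda=-\tfrac12,$$

a contradiction. Therefore $s_0\ge2^{d\ell}\ge n^{d/4}$ for all large $\ell$. Since $d=\Omega(r)$, the theorem follows. □

## 7. Summary and conclusions

For every fixed $r$, one linear program of polynomial size implies all facets of the RLP polytope with nonnegative integer coefficients and right-hand side at most $r$. The worst-case size needed for this is $n^{\Theta(r)}$ for large $r$. The construction applies to every undirected connection system and to all valid inequalities of pitch at most $r$. We also gave the exact facet condition for lifting a DSN inequality in one variable, and a complete list of its lifted facets in claw-free graphs.

The formulation of Lemma 3 is too large to be used directly, and we report no computational experiments. Generating its skeletons only when needed within a branch-and-cut algorithm remains to be studied. We also leave open the best constant in the exponent, and the extension of Theorem 1 to directed and fault-tolerant networks.

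## References

Agarwal, Y., & Aneja, Y. (2012). Fixed-charge transportation problem: Facets of the projection polyhedron. *Operations Research, 60*(3), 638–654.

Balas, E. (1998). Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics, 89*, 3–44.

Balas, E., & Ng, S. M. (1989). On the set covering polytope: I. All the facets with coefficients in {0, 1, 2}. *Mathematical Programming, 43*, 57–69.

Bienstock, D., & Zuckerberg, M. (2004). Subset algebra lift operators for 0-1 integer programming. *SIAM Journal on Optimization, 15*(1), 63–95.

Bienstock, D., & Zuckerberg, M. (2006). Approximate fixed-rank closures of covering problems. *Mathematical Programming, 105*, 9–27.

Bienstock, D., & Zuckerberg, M. (2018). Simpler derivation of bounded pitch inequalities for set covering, and minimum knapsack sets. arXiv:1806.07435.

Bollobás, B. (1988). The isoperimetric number of random regular graphs. *European Journal of Combinatorics, 9*, 241–244.

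Buchanan, A., Sung, J. S., Butenko, S., & Pasiliao, E. L. (2015). An integer programming approach for fault-tolerant connected dominating sets. *INFORMS Journal on Computing, 27*(1), 178–188.

Chan, S. O., Lee, J. R., Raghavendra, P., & Steurer, D. (2016). Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM, 63*(4), Article 34.

Chen, S., Ljubić, I., & Raghavan, S. (2010). The regenerator location problem. *Networks, 55*(3), 205–220.

Fiorini, S., Huynh, T., & Weltge, S. (2021). Strengthening convex relaxations of 0/1-sets using Boolean formulas. *Mathematical Programming, 190*, 467–482.

Fujie, T. (2004). The maximum-leaf spanning tree problem: Formulations and facets. *Networks, 43*(4), 212–223.

Garey, M. R., & Johnson, D. S. (1979). *Computers and intractability: A guide to the theory of NP-completeness*. Freeman.

Goldmann, M., & Håstad, J. (1998). Monotone circuits for connectivity have depth $(\log n)^{2-o(1)}$. *SIAM Journal on Computing, 27*(5), 1283–1294.

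Göös, M., Jain, R., & Watson, T. (2018). Extension complexity of independent set polytopes. *SIAM Journal on Computing, 47*(1), 241–269.

Grigoriev, D. (2001). Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science, 259*, 613–622.

Li, X., & Aneja, Y. P. (2017). Regenerator location problem: Polyhedral study and effective branch-and-cut algorithms. *European Journal of Operational Research, 257*, 25–40.

Mastrolilli, M. (2020). High degree sum of squares proofs, Bienstock–Zuckerberg hierarchy, and Chvátal–Gomory cuts. *SIAM Journal on Optimization, 30*(1), 798–822.

Schoenebeck, G. (2008). Linear level Lasserre lower bounds for certain k-CSPs. In *Proceedings of the 49th IEEE Symposium on Foundations of Computer Science* (pp. 593–602).

Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences, 43*(3), 441–466.
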